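\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm,times,bm}

\newcommand{\Es}{\mathbb{E}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ho}{\mathcal{H}_0}
\newcommand{\nm}[1]{[\![#1]\!]}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Local power of four likelihood-based tests in dispersion models
with many parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We establish second-order nonnull expansions for the likelihood ratio, Wald,
score and gradient statistics in dispersion models, with a remainder that is
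explicit in the sample size $n$, the number $p$ of regression parameters and the
number $r$ of restrictions. Let $\rho=p/(n^{1/2}r^{1/4})$. For continuous
responses and noncentrality parameters of order $r^{1/2}$, the correction terms
are $O(\rho)$ and the remainder is $O(\rho^2)$. This order is optimal for every
$p$ and $r$, and it reduces to the known $O(n^{-1})$ when $p$ is fixed. For
discrete responses the expansions can fail in fixed dimension. We show that their
remainder is nevertheless $o(\rho)$ whenever $p\to\infty$ and $\rho\to0$, and is
again $O(\rho^2)$ if $p\ge n^{1/3+\zeta}$ for some $\zeta>0$. The results are used
to compare the powers of the four tests and to study tests on the precision
parameter.
\end{abstract}

\section{Introduction}\label{intro}

Dispersion models (DMs) enlarge the generalised linear models (GLMs) of Nelder and
Wedderburn (1972) by allowing any response density of the form
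\begin{equation}\label{dens}
\pi(y;\theta,\phi)=\exp\{\phi t(y,\theta)+c(y,\phi)\},
\end{equation}
in which $\theta$ determines position and $\phi>0$ precision. Besides the
exponential dispersion models, the class contains the von Mises, log-gamma and
reciprocal gamma distributions, among others; see J{\o}rgensen (1997).

Hypotheses in these models can be tested with the likelihood ratio, Wald or score
statistic, or with the gradient statistic of Terrell (2002). When the number of
parameters is fixed, the four tests have the same limiting local power, and they
are distinguished by the terms of order $n^{-1/2}$. These terms were found by
Hayakawa (1975), Harris and Peers (1980) and Lemonte and Ferrari (2012). The
validity of such expansions was studied by Chandra and Ghosh (1980), and
third-order comparisons are given by Kakizawa (2013). Closed forms were obtained
by Cordeiro et al.\ (1994) for three of the statistics in GLMs, and by Lemonte and
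Ferrari (2011) for all four in DMs. The last paper is our starting point. Its
expansions have remainder $O(n^{-1})$ and require a fixed number of parameters and
a continuous response.

Results for a growing number $p$ of parameters mostly concern the null
distribution. Portnoy (1988) proved Wilks' theorem in exponential families when
$p^{3/2}/n\to0$. This condition was shown to be necessary by He et al.\ (2021) for
a normal mean and by Chardon et al.\ (2026) for logistic regression with Gaussian
covariates. Naumov et al.\ (2026) obtained a coverage error of order $p^{3/2}/n$
in logistic regression for a likelihood ratio statistic corrected for its cubic
term; their bound for the uncorrected statistic is no smaller than $(p/n)^{1/2}$.
Tang and Reid (2020) studied the modified likelihood root for a scalar parameter
with many nuisance parameters, and Sur et al.\ (2019) treated logistic regression
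with $p$ proportional to $n$. We know of no second-order nonnull expansion for the
four statistics that allows the numbers of tested and nuisance parameters to grow.

The purpose of this paper is to supply such an expansion, with the best possible
remainder. If $r$ parameters are tested, the role of $n^{-1/2}$ is taken by
\begin{equation}\label{rho}
\rho=\frac{p}{n^{1/2}r^{1/4}}.
\end{equation}
We prove that the expansions of Lemonte and Ferrari (2011) hold in continuous DMs
with remainder $O(\rho^2)$, uniformly in $p$ and $r$ and without logarithmic
factors. We give a matching lower bound for every $p$ and $r$. We also show that
continuity of the response can be dropped as soon as $p\to\infty$. The coefficients
of the expansions are the classical ones. What is new is their range of validity
and the error bound.

The proofs adapt several known devices. Bounding a characteristic function by
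conditioning on all but a subset of the observations is standard for symmetric
statistics (Bickel et al., 1986; Bentkus et al., 1997). Moment inequalities for
polynomials are combined with Lindeberg's replacement method, as in Mossel et al.\
(2010), and indicators are smoothed by band-limited functions, as in Vaaler (1985).

Section \ref{background} recalls the statistics and their expansions, and Section
\ref{DMs} gives the model and the regularity conditions. The main results are
stated in Section \ref{main}. We compare powers in Section \ref{power} and deal
with the precision parameter in Section \ref{precision}. In Section \ref{layout}
the one-way layout is used to prove the lower bound. Section \ref{conclusions}
contains final comments, and the appendices contain the proof of the upper bound.

\section{Background}\label{background}

Let $\ell$, $\bm U$ and $\bm K$ be the log-likelihood, the score and the expected
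information for a parameter
$\bm\vartheta=(\bm\vartheta_1^\top,\bm\vartheta_2^\top)^\top$, where
$\bm\vartheta_2$ has dimension $r$. For $\Ho:\bm\vartheta_2=\bm\vartheta_{20}$,
the likelihood ratio, Wald, score and gradient statistics are
\begin{align*}
S_1&=2\{\ell(\widehat{\bm\vartheta})-\ell(\widetilde{\bm\vartheta})\},&
S_2&=(\widehat{\bm\vartheta}_2-\bm\vartheta_{20})^\top\widehat{\bm K}_{22.1}
(\widehat{\bm\vartheta}_2-\bm\vartheta_{20}),\\
S_3&=\widetilde{\bm U}^\top\widetilde{\bm K}^{-1}\widetilde{\bm U},&
S_4&=\widetilde{\bm U}^\top(\widehat{\bm\vartheta}-\widetilde{\bm\vartheta}).
\end{align*}
Here $\bm K_{22.1}=\bm K_{22}-\bm K_{21}\bm K_{11}^{-1}\bm K_{12}$, a hat refers
to the unrestricted estimator and a tilde to the restricted one.

Suppose that the true value has $\bm\vartheta_2=\bm\vartheta_{20}+\bm\epsilon$.
Unless we say otherwise, all quantities are evaluated at the true value. Put
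\[
\bm\delta=\begin{bmatrix}-\bm K_{11}^{-1}\bm K_{12}\\ \bm I_r\end{bmatrix}\bm\epsilon,
\quad \lambda=\bm\epsilon^\top\bm K_{22.1}\bm\epsilon,\quad
\bm N=\diag\{\bm K_{11}^{-1},\bm0\},\quad \bm P=\bm K^{-1}-\bm N.
\]
With subscripts on $\ell$ denoting derivatives, let
$\kappa_{jks}=\Es(\ell_{jks})$, $\kappa_{jk,s}=\Es(\ell_{jk}\ell_s)$ and
$\kappa_{j,k,s}=\Es(\ell_j\ell_k\ell_s)$. Let $\cA$, $\cB$ and $\cC$ be the
corresponding trilinear forms, so that
$\cB[\bm u,\bm v,\bm w]=\sum\kappa_{jk,s}u_jv_kw_s$, for instance. The expansions
depend on five scalars:
\begin{gather*}
\cA_1=\sum P_{jk}\kappa_{jks}\delta_s,\qquad
\cC_1=\sum P_{jk}\kappa_{j,k,s}\delta_s,\qquad
\nu=\sum N_{jk}(\kappa_{jks}+2\kappa_{js,k})\delta_s,\\
\cA_3=\cA[\bm\delta,\bm\delta,\bm\delta],\qquad
\cC_3=\cC[\bm\delta,\bm\delta,\bm\delta].
\end{gather*}

Let $G_{k,\lambda}$ and $g_{k,\lambda}$ be the distribution function and density
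of the noncentral chi-square law with $k$ degrees of freedom and mean $k+\lambda$.
We shall use
\begin{equation}\label{recur}
G_{k,\lambda}-G_{k+2,\lambda}=2g_{k+2,\lambda}
=-2\,\partial G_{k,\lambda}/\partial\lambda.
\end{equation}
The second-order approximation to $\Pr(S_i\le x)$ is
\begin{equation}\label{Psi}
\Psi_i(x)=G_{r,\lambda}(x)-\sum_{k=1}^3d_{ik}\,g_{r+2k,\lambda}(x),
\end{equation}
where $d_{i1}=\nu+(\cA_3-\cC_3)/3$ for every $i$, and
\[
\begin{array}{c|cccc}
 & i=1 & i=2 & i=3 & i=4\\ \hline
d_{i2} & \cC_3/3 & \cC_3/3-\cA_1 & \cC_3/3+\cC_1 & \cC_3/3+\cA_1/2\\
d_{i3} & 0 & -\cA_3/3 & \cC_3/3 & \cA_3/6
\end{array}
\]
By (\ref{recur}), $\Psi_i=G_{r,\lambda}+\sum_{k=0}^3b_{ik}G_{r+2k,\lambda}$ with
$b_{ik}=(d_{ik}-d_{i,k+1})/2$ and $d_{i0}=d_{i4}=0$.

For each $c>0$ there is a constant $C$ such that
\begin{equation}\label{gbound}
g_{k,\lambda}(x)\le Cr^{-1/2},\qquad |g_{k,\lambda}'(x)|\le Cr^{-1}
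\qquad(k\ge r,\ x\ge cr,\ \lambda\ge0).
\end{equation}
For $\lambda=0$ this follows by Fourier inversion if $k\ge5$ and by inspection if
$k\le4$. The general case is a Poisson mixture of these.

\section{Dispersion models}\label{DMs}

Let $y_1,\ldots,y_n$ be independent, with $y_l$ having density (\ref{dens}) with
parameters $(\theta_l,\phi)$. The systematic component is
$d(\theta_l)=\eta_l=f(\bm x_l;\bm\beta)$, where $d$ is a link function and
$\bm\beta\in\mathbb R^p$. The precision $\phi$ may be known or unknown. We test
$\Ho:\bm\beta_2=\bm\beta_{20}$, where $\bm\beta_2$ consists of the last $r=p-q$
components of $\bm\beta$. Thus $\bm\vartheta_1$ consists of the other $q$
components and, if it is unknown, of $\phi$.

Write $D_{jl}=\Es\{\partial^jt(y_l,\theta_l)/\partial\theta_l^j\}$ and
$\alpha_j=\sum_l\Es\{\partial^jc(y_l,\phi)/\partial\phi^j\}$. Let $\bm x_l^*$ and
$\bm X_l^*$ be the gradient and Hessian of $\eta_l$ in $\bm\beta$, and let
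$\theta_l'$ and $\theta_l''$ be derivatives with respect to $\eta_l$. Following
Lemonte and Ferrari (2011), put
\[
w_l=-\theta_l'^2D_{2l},\quad g_l=-\theta_l'\theta_l''D_{2l},\quad
f_l=g_l-\theta_l'^3D_{3l},\quad
e_l=-\theta_l'^3\,\partial D_{2l}/\partial\theta_l.
\]
The parameters $\bm\beta$ and $\phi$ are orthogonal, with informations
$\bm K_{\bm\beta}=\phi\sum_lw_l\bm x_l^*\bm x_l^{*\top}$ and $-\alpha_2$.

We assume that $\eta_l$ depends on $\bm\beta$ only through $\bm L_l\bm\beta$,
where $\bm L_l$ is an $m\times p$ matrix and $m$ is fixed. This covers linear
predictors of any dimension ($m=1$, $\bm L_l=\bm x_l^\top$), all nonlinear
predictors of fixed dimension ($m=p$, $\bm L_l=\bm I_p$), and partially nonlinear
predictors. The $l$th log-likelihood term is then a function $\ell_l(\bm z)$ of
$\bm z=(\bm L_l\bm\beta,\phi)$, with $\phi$ omitted when known. Let $\bm z_l$ be
the true value of this argument, and let $\xi_l$ be
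$\partial\ell_l/\partial\theta_l$ divided by its standard deviation. The following
conditions involve fixed constants $M,M_1,M_2,\ldots\ge1$.

\begin{itemize}
\item[(C1)] In the positive semidefinite order,
$\bm L_l\bm K_{\bm\beta}^{-1}\bm L_l^\top\le M(p/n)\bm I_m$ for all $l$, and
$\sum_l\bm L_l^\top\bm L_l\le M\bm K_{\bm\beta}$. If $\phi$ is unknown, then
$-\alpha_2\ge n/M$.

\item[(C2)] On the ball $\|\bm z-\bm z_l\|\le1/M$, the function $\ell_l$ is four
times continuously differentiable. Its derivatives of orders one to four, and also
$\xi_l$, are bounded in modulus by $\Lambda_l=\Lambda_l(y_l)\ge1$, where
$\Es\Lambda_l^j\le M_j$ for all $j$. On the same ball, the Bartlett identities of
orders up to three hold, including
$\partial\Es(\ell_{jk})/\partial\vartheta_s=\kappa_{jks}+\kappa_{jk,s}$ for each
observation, and the functions $\Es_{\bm z}\nabla^2\ell_l(\bm z)$ and
$\Es_{\bm z}\nabla^3\ell_l(\bm z)$ have first and second derivatives bounded
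by $M$.

\item[(C3)] Each $y_l$ has a Lebesgue density of at least $1/M$ on some interval
of length $1/M$. On that interval $\Lambda_l$ is constant and
$|\dd\xi_l/\dd y_l|\ge1/M$, and for all $j\ge0$ the $j$th derivatives in $y_l$ of
$\xi_l$ and of $\nabla^k\ell_l(\bm z_l)$, $k=1,2,3$, are bounded by $M_{j+1}$.
\end{itemize}

For a linear predictor with $\phi w_l$ bounded away from zero and infinity, the
design part of (C1) says that no leverage exceeds a constant times the average
leverage. For fixed $p$ it holds if $\bm K_{\bm\beta}\ge(n/M)\bm I_p$. Suppose
that $(\theta_l,\phi)$ stays in a compact subset of the parameter space and that
$\theta_l$ has bounded derivatives as a function of $\bm L_l\bm\beta$. Then (C2)
and (C3) hold for the normal, gamma, inverse Gaussian, reciprocal gamma, log-gamma
and von Mises models. Condition (C2) also holds for the Poisson and Bernoulli
models.

Since $\ell$ need not be concave, we define the estimators locally, as is usual in
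higher-order theory. Let $\cU$ be the set of parameter values at which the
argument of each $\ell_l$ is within $c_0$ of $\bm z_l$, where $c_0$ is a small
constant. The estimators maximise $\ell$ over $\cU$ and over the part of $\cU$
that satisfies $\Ho$. Appendix \ref{appB} shows that, with probability
$1-O(\rho^4)$, they are the unique roots in $\cU$ of the unrestricted and
restricted likelihood equations.

\section{Nonnull asymptotic distributions in DMs}\label{main}

Our main result is a finite-sample bound.

\begin{theorem}\label{thm1}
Fix $\zeta>0$. There are positive constants $\rho_0$ and $C$, depending only on
$\zeta,m,M,M_1,M_2,\ldots$, with the following property. If {\rm(C1)} and
{\rm(C2)} hold, $\lambda\le Mr^{1/2}$ and $\rho\le\rho_0$, then
$|d_{ik}|\le C\rho r^{1/2}$ and
\[
\sup_{r/M\le x\le Mr}|\Pr(S_i\le x)-\Psi_i(x)|\le C\cE,\qquad i=1,2,3,4,
\]
where
\[
\cE=\begin{cases}
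\rho^2=p^2/(nr^{1/2}) & \text{if {\rm(C3)} holds},\\[2pt]
\rho^2+(p/n)^{1/2}\min(1,n^{\zeta}r^{-1/2}) & \text{otherwise}.
\end{cases}
\]
\end{theorem}

By (\ref{gbound}), the correction terms in (\ref{Psi}) are $O(\rho)$. For $M$
large, the range of $x$ contains the critical values at any fixed level, for all
$r$. The range of $\lambda$ is the one in which the power is nontrivial, since
$\chi_r^2$ has standard deviation $(2r)^{1/2}$. When $r\to\infty$, it includes
alternatives that are not contiguous to the null hypothesis.

Without (C3) the second term of $\cE$ cannot be omitted. For a Poisson sample with
$p=r=1$, the distribution of $S_i$ has jumps of order $n^{-1/2}$, as large as the
correction terms. However, $\cE\le\rho(\rho+p^{-1/4})$ always. Hence the expansions
have remainder $o(\rho)$ in discrete models whenever $\rho\to0$ and $p\to\infty$,
however slowly $p$ grows. If $p\ge n^{1/3+\zeta}$, then $\cE\le2\rho^2$, as in the
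continuous case.

The order $\rho^2$ cannot be reduced for any combination of $p$ and $r$.

\begin{theorem}\label{thm2}
There are constants $c,\rho_1>0$ with the following property. Whenever
$1\le r\le p$, $p$ divides $n$ and $\rho\le\rho_1$, there is a normal regression
model satisfying {\rm(C1)--(C3)}, with $m=1$ and universal constants, in which
$\lambda=0$ and
\[
\Psi_1(r)-\Pr(S_1\le r)\ge c\rho^2.
\]
\end{theorem}

We now give the coefficients in closed form. Regard $\bm\delta$, $\bm P$ and
$\bm N$ as indexed by $\bm\beta$, and let $v_l=\bm x_l^{*\top}\bm\delta$.
Differentiation of $\ell$ and the Bartlett identities give
\begin{align*}
\cA_3&=-\phi\sum_l\{(f_l+2g_l)v_l^3+3w_lv_l\bm\delta^\top\bm X_l^*\bm\delta\},\\
\cA_1&=-\phi\sum_l\{(f_l+2g_l)v_l\bm x_l^{*\top}\bm P\bm x_l^*
 +w_lv_l\tr(\bm X_l^*\bm P)+2w_l\bm x_l^{*\top}\bm P\bm X_l^*\bm\delta\},\\
\cC_3&=\phi\sum_l(3e_l-2f_l+2g_l)v_l^3,\qquad
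\cC_1=\phi\sum_l(3e_l-2f_l+2g_l)v_l\bm x_l^{*\top}\bm P\bm x_l^*,\\
\nu&=-\phi\sum_lv_l\{(2e_l-f_l+2g_l)\bm x_l^{*\top}\bm N\bm x_l^*
 +w_l\tr(\bm X_l^*\bm N)\}.
\end{align*}
An unknown $\phi$ adds nothing to $\nu$, because $\ell_{\bm\beta\phi\phi}=\bm0$ and
$\ell_{\bm\beta\phi}=\ell_{\bm\beta}/\phi$ is uncorrelated with $\ell_\phi$.

Lemonte and Ferrari (2011) evaluate their coefficients at the null point
$(\bm\beta_1,\bm\beta_{20},\phi)$. The same accuracy is available in that form.

\begin{corollary}\label{cor1}
Suppose in addition that $\bm\epsilon^\top\bm K_{22}\bm\epsilon\le Mr^{1/2}$, and
let $\bar{\bm\epsilon}=(\bm0^\top,\bm\epsilon^\top)^\top$. Theorem \ref{thm1}
remains true if
\[
\phi\sum_l\{(e_l+2g_l)v_l^2\,\bm x_l^{*\top}\bar{\bm\epsilon}
+2w_lv_l\,\bm\delta^\top\bm X_l^*\bar{\bm\epsilon}\}
\]
is added to each $d_{i1}$ and everything in $\Psi_i$ other than $\bm\epsilon$ is
evaluated at the null point.
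\end{corollary}

The resulting $b_{ik}$ are those of Lemonte and Ferrari (2011, Section 4), whose
$t_l$ is our $-v_l$. With $\lambda$ normalised as in Section \ref{background},
their expansion is the case of Corollary \ref{cor1} in which $p$ is fixed and (C3)
holds.

\section{Power comparisons}\label{power}

Fix a level $\gamma\in(0,1)$, let $x$ be the upper $\gamma$ point of $\chi_r^2$,
and let $\Pi_i=\Pr(S_i>x)$ be the exact power. Under $\Ho$ all the $d_{ik}$ vanish,
so each test has null rejection probability $\gamma+O(\cE)$. Define
\[
k_\cA=\cA_1g_{r+4,\lambda}(x)+\tfrac13\cA_3g_{r+6,\lambda}(x),\qquad
k_\cC=\cC_1g_{r+4,\lambda}(x)+\tfrac13\cC_3g_{r+6,\lambda}(x).
\]
Theorem \ref{thm1} gives, with errors $O(\cE)$,
\begin{equation}\label{diff}
\Pi_2-\Pi_1=-k_\cA,\qquad \Pi_3-\Pi_1=k_\cC,\qquad \Pi_4-\Pi_1=k_\cA/2.
\end{equation}
In particular, $\Pi_1=(\Pi_2+2\Pi_4)/3+O(\cE)$.

The corrections in Corollary \ref{cor1} are odd in $\bm\epsilon$. If its conditions
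hold at $\pm\bm\epsilon$, then $\Pi_i(\bm\epsilon)+\Pi_i(-\bm\epsilon)$ is therefore
the same for all four tests, up to $O(\cE)$. A gain of order $\rho$ at
$\bm\epsilon$ is matched by an equal loss at $-\bm\epsilon$. The finding of Lemonte
and Ferrari (2011) that no test dominates at second order thus extends to the whole
range of Theorem \ref{thm1}.

The differences themselves grow with the dimension. Consider a gamma GLM with log
link, an intercept and $q=0$, satisfying (C1). Let the alternative add $s$ to every
$\eta_l$, with $\lambda=n\phi s^2=p^{1/2}$. Then $\cA_1=ps$, $\cA_3=\lambda s$ and
$k_\cC=2k_\cA$. By the local central limit theorem, $g_{p+4,\lambda}(x)$ is of exact
order $p^{-1/2}$. Hence $k_\cA$ has the sign of $s$ and exact order
$\rho=p^{3/4}/n^{1/2}$. For $s>0$ and $\rho$ small enough,
\[
\Pi_2<\Pi_1<\Pi_4<\Pi_3,
\]
with every gap at least a constant times $\rho$. The order is reversed for $s<0$.
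If $p$ is a small fixed multiple of $n^{2/3}$, these gaps stay bounded away from
zero as $n\to\infty$, and they exceed the size distortions, which are $O(\rho^2)$.
The tests are then no longer equivalent to first order.

For a Poisson log-linear model with the same type of alternative, $\cC=-\cA$ and
$\cC_1=ps$. If $s>0$, $p$ is large and $\rho$ is small, then (\ref{diff}) gives
$\Pi_4<\Pi_1<\min(\Pi_2,\Pi_3)$.

\section{Tests for the precision parameter}\label{precision}

Consider now $\Ho:\phi=\phi_0$, with true value $\phi=\phi_0+\epsilon$ and nuisance
parameter $\bm\beta$. Let $\xi_l$ in (C2) and (C3) be the standardised version of
$\partial\ell_l/\partial\phi$. The proof of Theorem \ref{thm1} applies without
change, with $r=1$ and $\rho=p/n^{1/2}$. Writing
$\alpha_2'=\partial\alpha_2/\partial\phi$, we have $\lambda=-\alpha_2\epsilon^2$ and
\begin{gather*}
\nu=\frac{p\epsilon}{\phi},\qquad \cA_1=-\frac{\alpha_3\epsilon}{\alpha_2},\qquad
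\cA_3=\alpha_3\epsilon^3,\\
\cC_1=-\frac{(2\alpha_3-3\alpha_2')\epsilon}{\alpha_2},\qquad
\cC_3=(2\alpha_3-3\alpha_2')\epsilon^3.
\end{gather*}
Under (C1)--(C3), the remainder is $O(p^2/n)$.

Only $\nu$ grows with $p$, and it is common to the four statistics. So the
expansion describes the effect of the nuisance parameters on the power for all
$p=o(n^{1/2})$, and it resolves the differences of order $n^{-1/2}$ between the
tests when $p=o(n^{1/4})$. For example, in normal and inverse Gaussian models,
$\alpha_2'=\alpha_3>0$. If $\epsilon$ is a positive multiple of $n^{-1/2}$ and
$p=o(n^{1/4})$, then the exact powers satisfy $\max(\Pi_2,\Pi_3)<\Pi_1<\Pi_4$ for
large $n$.

\section{Application to the one-way layout}\label{layout}

This section proves Theorem \ref{thm2}. Take a normal one-way layout with $p$ cells
of $n/p$ observations, cell means $\mu_1,\ldots,\mu_p$ and unknown $\phi$. Let all
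the true parameter values be one. Then $\Psi_1=G_{r,0}$ and
\[
S_1=n\log(1+D/\Sigma).
\]
Here $\Sigma\sim\chi_{n-p}^2$ is the within-cell sum of squares, and $D$, which is
independent of $\Sigma$, is $n/p$ times the squared distance from the vector of
cell averages to the null set. This formula uses the global estimators. Since
$n/p\ge n^{1/3}$, in both cases below they lie in $\cU$ with probability
$1-O(n^{-2})$, and $n^{-2}\le\rho^4$. Let $M_0\ge2$ be a constant to be chosen.

\medskip\noindent{\it Case 1: $p\le M_0r$.} Let $\Ho$ state that $r$ of the means
equal one, so that $D\sim\chi_r^2$. The density of $S_1$ is proportional to
$(1-e^{-x/n})^{r/2-1}e^{-x(n-p)/(2n)}$. Since $-1/2<(e^u-1)^{-1}-u^{-1}<0$ for
$u>0$, its ratio to $g_{r,0}$ has logarithmic derivative at least $p/(4n)$. Thus
$S_1$ is stochastically larger than $\chi_r^2/\{1-p/(2n)\}$, and
\[
\Pr(S_1\le r)\le G_{r,0}\Bigl(r-\frac{rp}{2n}\Bigr)
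\le G_{r,0}(r)-\frac{cr^{1/2}p}{n}\le G_{r,0}(r)-\frac{c\rho^2}{M_0}.
\]

\medskip\noindent{\it Case 2: $p>M_0r$.} Use the parameter
\[
\bm\beta=(\mu_1^2,\ldots,\mu_q^2,\ \mu_1^2+\cdots+\mu_{q+1}^2,\
\mu_{q+2},\ldots,\mu_p)^\top.
\]
Each mean is a smooth function of one linear form in $\bm\beta$, and (C1)--(C3)
hold. Under $\Ho$, the first $q+1$ means lie on a sphere and the others equal one.
Put $a^2=n(q+1)/p\in[n/2,n]$. Then
\[
D=[\{(a+\xi)^2+J\}^{1/2}-a]^2+J',
\]
where $\xi\sim N(0,1)$, $J\sim\chi_q^2$ and $J'\sim\chi_{r-1}^2$ are independent.

Suppose that $J\le a^2/8$, $\xi>-a$ and $0\le w\le a/2$. If the first term of $D$
is at most $w^2$, then $\xi$ lies between the two points
$\{(a\pm w)^2-J\}^{1/2}-a$. This interval has centre at most $-J/(3a)$ and
half-length at most $w(1+8J/a^2)^{1/2}$. Hence, for $y\le a^2/4$ and $J\le a^2/8$,
\[
\Pr(D\le y,\ \xi>-a\mid J)\le G_{r,\lambda_J}(y'),\qquad
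\lambda_J=\frac{J^2}{9a^2},\quad y'=y\Bigl(1+\frac{8J}{a^2}\Bigr).
\]
Take $y=\Sigma(e^{r/n}-1)$. By the inequalities of Markov and Chebyshev, the
excluded events have probability $O(p/n)$. By (\ref{gbound}), for all $y'\ge0$,
\[
G_{r,\lambda_J}(y')\le G_{r,\lambda_J}(r)+g_{r,\lambda_J}(r)(y'-r)+C(y'-r)^2/r.
\]
Also, $\Es(y'\mid J)-r=O\{r(p+J)/n\}$ and $\Es(y'-r)^2=O(r^2/n+r^2p^2/n^2)$. It
follows that
\[
\Pr(S_1\le r)\le\Es G_{r,\lambda_J}(r)+Cr^{1/2}p/n.
\]
The local central limit theorem gives $g_{r+2,\lambda}(r)\ge cr^{-1/2}$ for
$\lambda\le r^{1/2}$. By (\ref{recur}),
$G_{r,\lambda}(r)\le G_{r,0}(r)-c\min(1,\lambda r^{-1/2})$. The event $J\ge q$ has
probability bounded below, and on it $\lambda_J\ge p^2/(36n)$. Therefore
\[
\Pr(S_1\le r)\le G_{r,0}(r)-c\rho^2+C\rho^2/M_0,
\]
where $c$ and $C$ do not depend on $M_0$. Taking $M_0$ large completes the
proof.\qed

\section{Concluding remarks}\label{conclusions}

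The second-order local power theory for DMs remains valid with many parameters,
provided that $n^{-1/2}$ is replaced by $\rho=p/(n^{1/2}r^{1/4})$. The admissible
dimension ranges from $p=o(n^{1/2})$ for a single restriction to $p=o(n^{2/3})$ when
a fixed fraction of the parameters is tested. Growth of $p$ also makes the
expansions applicable to discrete responses.

Our conditions require moments of all orders and balanced leverages. The lower
bound is a worst-case statement for the likelihood ratio statistic, and particular
statistics in particular models may have smaller errors. We have not determined the
optimal remainder for discrete responses when $p$ is below $n^{1/3}$.

\appendix

\section{Polynomials in independent vectors}\label{appA}

The proof of Theorem \ref{thm1} has three parts. Here we bound the characteristic
function of a perturbed quadratic form. Appendix \ref{appB} encloses each $S_i$
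between two such forms, and Appendix \ref{appC} expands their distributions.

The symbols $\lesssim$ and $O$ hide constants of the kind allowed in Theorem
\ref{thm1}, and $\rho_0$ is as small as needed. We may assume $\zeta\le1/100$. Put
$h=p/n$ and $\Delta=nh^2=\rho^2r^{1/2}$. Since $r\le p$,
\[
n^{-1}\le hr^{1/2}\le hp^{1/2}\le\rho^2,\qquad h\le n^{-1/3}.
\]

We drop boldface and change coordinates affinely, so that the true parameter is
$u=0$ and the information there is the identity. This does not alter the $S_i$ or
the $d_{ik}$. Now $P$ and $N$ are complementary orthogonal projections,
$P\delta=\delta$, $\|\delta\|^2=\lambda$, and $\Ho$ reads $Pu=-\delta$. By (C1),
\begin{equation}\label{J}
\ell(u)=\sum_l\ell_l(z_l+J_lu),\qquad \|J_l\|^2\lesssim h,\qquad
\Bigl\|\sum_lJ_l^\top J_l\Bigr\|\lesssim1.
\end{equation}
Let $Z=\nabla\ell(0)$, $V=PZ+\delta$, $Y=NZ-\delta$ and $Q=\|V\|^2$. Since $\beta$
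and $\phi$ are orthogonal, there are nonrandom vectors $b_l$ such that
\begin{equation}\label{V}
V=\delta+\sum_lb_l\xi_l,\qquad \sum_lb_lb_l^\top=P,\qquad \|b_l\|^2\lesssim h.
\end{equation}

Let $X_l$ consist of $\xi_l$, followed by the centred versions of $\Lambda_l$ and
of the entries of $\nabla^k\ell_l(z_l)$, $k=1,2,3$. Its dimension and its moments
of each order are bounded. By an {\it array} we mean $(X_1,\ldots,X_n)$ with any
subset of the vectors replaced by independent centred Gaussian vectors with the
same covariance matrices. This appendix applies to every array.

Consider formal polynomials of bounded degree in $X_1,\ldots,X_n$. A basis is
formed by the products $\prod_{l\in S}(X_l^{\alpha_l}-\Es X_l^{\alpha_l})$ with
nonzero multi-indices $\alpha_l$. We call $S$ the support of the product. Let
$\nm W$ be the Euclidean norm of the coefficients of $W$ in this basis. Let $\Es_I$
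denote integration over $(X_l)_{l\in I}$, and write $\Es_l=\Es_{\{l\}}$. The
operator $\Es_I$ deletes the basis elements whose support meets $I$.
Differentiation in a coordinate of $X_l$, and substitution of $sX_l$ for $X_l$ with
$0\le s\le1$, are bounded operators for this norm.

\begin{lemma}\label{lem1}
For polynomials of bounded degree and each fixed $j\ge2$:
\begin{itemize}
\item[(i)] $(\Es|W|^j)^{1/j}\lesssim\nm W$;
\item[(ii)] $\nm{WW'}\lesssim\nm W\nm{W'}$;
\item[(iii)] $\sum_l\nm{W-\Es_lW}^2\lesssim\nm W^2$ and
$\nm{\sum_l(W_l-\Es_lW_l)}^2\lesssim\sum_l\nm{W_l}^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), group the terms of $W-\Es W$ by the largest index in their support. The
groups are martingale differences, so Burkholder's inequality and induction on the
degree give the bound. Part (iii) holds because supports have bounded size.

For (ii), let $a(S)$ and $a'(S)$ be the norms of the parts of $W$ and $W'$ with
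support $S$. In a product of basis elements, an index can leave the support only if
it occurs in both factors. So the part of $WW'$ with support $S$ has norm at most a
constant times
\[
\sum_{S'\cup S''=S}\ \sum_{T\cap S=\emptyset}a(S'\cup T)a'(S''\cup T)
\le\sum_{S'\cup S''=S}\bar a(S')\bar a'(S''),
\]
where $\bar a(S')^2=\sum_{T\supseteq S'}a(T)^2$. The last sum has boundedly many
terms, and $\sum_{S'}\bar a(S')^2\lesssim\nm W^2$. Square and sum over $S$.
\end{proof}

\begin{lemma}\label{lem2}
Let $F=Q+R$ with $\nm R\lesssim\rho r^{1/2}$, let $W$ be a polynomial, and let
$\chi$ be a fixed smooth function with compact support in $(0,\infty)$. There is
$c>0$ such that, for each fixed $L$ and all $t$ with $\tau=|t|r^{1/2}\le c/\cE$,
\[
|\Es\{W\chi(F/r)e^{\ii tF}\}|\lesssim\nm W(1+\tau)^{-L}.
\]
\end{lemma}

\begin{proof}
We may assume that $\tau$ is large. Note that $\tau\le\rho^{-2}\le n$. Call an
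event negligible if its probability is $O(\tau^{-j})$ for every $j$. Such events
can be discarded, by the Cauchy--Schwarz inequality. By Lemma \ref{lem1}(i), the
event $|W'|>\tau^s\nm{W'}$ is negligible for any polynomial $W'$ and fixed $s>0$.
Put $B=C_0h^{1/2}\min(r^{1/2},n^\zeta)$, with $C_0$ large.

\medskip\noindent{\it Step 1: choice of a subset.} Let $\varpi\in(0,1)$ satisfy
\begin{equation}\label{varpi}
\varpi\lesssim\tau^{-\zeta},\qquad h/(\varpi r)\lesssim\tau^{-\zeta}.
\end{equation}
For a set $I$ of indices, put $F_0=\Es_IF$, $V_0=\Es_IV$, $a_l=2b_l^\top V_0$ and
$P_I=\sum_{l\in I}b_lb_l^\top$. Then
\[
F=F_0+\sum_{l\in I}a_l\xi_l+D,\qquad
D=R-\Es_IR+\sum_{l,k\in I}b_l^\top b_k(\xi_l\xi_k-\Es\xi_l\xi_k).
\]
There is a nonrandom $I$ for which
\begin{gather*}
|I|\lesssim\varpi n,\quad \tr P_I\lesssim\varpi r,\quad
\tr P_I^2\lesssim\varpi r(\varpi+h),\quad
\sum_{l\in I}\nm{b_l^\top V}^4\lesssim\varpi hr,\\
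\nm{F-F_0}^2\lesssim\varpi r,\quad \nm D^2\lesssim\varpi r(\varpi+\rho^2),\quad
\nm{{\textstyle\sum_{l\in I}}(b_l^\top V)^2-\varpi Q}^2\lesssim\varpi hr.
\end{gather*}
To see this, include each index independently with probability $\varpi$. We have
$\sum_{l,k}(b_l^\top b_k)^2=r$, $\nm{F-\Es F}^2\lesssim r$,
$\sum_l(b_l^\top V)^2=Q$ and
$\sum_l\nm{b_l^\top V}^4\lesssim h(r+\lambda^2)\lesssim hr$. Hence each of the
seven bounds holds in expectation, and Markov's inequality gives a set satisfying
all of them.

Applying $\Es_I$ and using (\ref{varpi}), we obtain
\[
\nm{F-\|V_0\|^2}\lesssim\tau^{-\zeta/2}r,\qquad
\nm{{\textstyle\sum_{l\in I}}a_l^2-4\varpi\|V_0\|^2}\lesssim\tau^{-\zeta/2}\varpi r.
\]
So, outside a negligible event, $\chi(F/r)\ne0$ implies that $\|V_0\|^2$ is of exact
order $r$ and that $\sum_{l\in I}a_l^2\ge2c_1\varpi r$ for some $c_1>0$. If
$r^{1/2}\le n^\zeta$, then all $|a_l|\le B$. Otherwise, the terms with $|a_l|>B$
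contribute at most $B^{-2}\sum_{l\in I}a_l^4$, a polynomial of norm
$O(n^{-2\zeta}\varpi r)$. We may therefore restrict the expectation to
\[
\mathcal G=\Bigl\{\sum_{l\in I}a_l^2\,1(|a_l|\le B)\ge c_1\varpi r\Bigr\}.
\]
This event does not depend on $(X_l)_{l\in I}$.

\medskip\noindent{\it Step 2: moderate frequencies.} The moment bounds give $c_2>0$
such that $1-|\Es e^{\ii s\xi_l}|^2\ge s^2/2$ for $|s|\le c_2$. Let
$t_*=\min(|t|,c_2/B)$. Without (C3), our range of $\tau$ gives $t_*=|t|$, if $c$ is
small. Under (C3), the law of $\xi_l$ dominates a fixed multiple of Lebesgue measure
on an interval of fixed length, so $1-|\Es e^{\ii s\xi_l}|^2\gtrsim\min(1,s^2)$. In
both cases,
\[
v_l:=1-|\Es_le^{\ii ta_l\xi_l}|^2\gtrsim t_*^2a_l^2\qquad(l\in I,\ |a_l|\le B).
\]
Suppose that $t_*=|t|$ or that $\tau^{1+2\zeta}B^2\le r$. Take
$\varpi=\tau^\zeta/(rt_*^2)$. Then $\varpi\tau\lesssim\tau^{-\zeta}$, (\ref{varpi})
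holds, and $\sum_{l\in I}v_l\gtrsim\tau^\zeta$ on $\mathcal G$. Moreover,
\[
\nm{tD}^2\lesssim\varpi\tau^2(\varpi+\rho^2)\lesssim\tau^{-\zeta},\qquad
\nm{(F-F_0)/r}^2\lesssim\tau^{-\zeta}.
\]
Expand $e^{\ii tD}$ in powers of $tD$, and $\chi(F/r)$ in powers of $(F-F_0)/r$, to
a fixed order so high that the remainder contributes $O(\nm W\tau^{-L})$. It remains
to bound
\[
\Es\Bigl\{1_{\mathcal G}\Bigl|\Es_I\Bigl(W'\prod_{l\in I}e^{\ii ta_l\xi_l}\Bigr)\Bigr|\Bigr\}
\]
for polynomials $W'$ of bounded degree $k$ with $\nm{W'}\lesssim\nm W$. Write each
factor of the product as its $\Es_l$-mean plus a centred part, and multiply out.
The resulting terms are orthogonal under $\Es_I$. Those with more than $k$ centred
factors are orthogonal to $W'$. The others have total squared norm
\[
\sum_{S\subseteq I,\,|S|\le k}\ \prod_{l\in S}v_l\prod_{l\in I\setminus S}(1-v_l)
\le2^k\prod_{l\in I}(1-v_l/2).
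\]
On $\mathcal G$ this is exponentially small in $\tau^\zeta$, and the Cauchy--Schwarz
inequality gives the result.

\medskip\noindent{\it Step 3: high frequencies.} In the remaining case, (C3) holds
and $r<\tau^{1+2\zeta}B^2\lesssim\tau n^{4\zeta}h$. Since $\tau\le r^{1/2}/(ph)$,
this forces
\[
p\lesssim n^{0.04},\qquad |t|\gtrsim n^{0.92},\qquad B^2\lesssim n^{-0.94}.
\]
Take $\varpi=n^{-3/4}$. Then (\ref{varpi}) holds and $\nm D\lesssim n^{-0.73}$. Call
$l\in I$ active if $c_3n^{-1/2}\le|a_l|\le B$, with $c_3$ small. Since
$|I|\lesssim\varpi n$, on $\mathcal G$ the number of active indices is
$\gtrsim\varpi/B^2\gtrsim n^{0.19}$.

Every vector in the array has the form $X_l=\Xi_l(y_l)+X_l'$. Here $X_l'$ is
independent of $y_l$ and has first coordinate zero, while $y_l$ and $\Xi_l$ have the
density and smoothness properties in (C3). For an original vector, take $X_l'=0$.
For a Gaussian vector, take $y_l=\xi_l$ and regress on $\xi_l$. Represent the law of
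$y_l$ as a mixture in which a translate of a fixed smooth density, supported inside
the interval of (C3), has a fixed positive weight. On $\mathcal G$, outside a
negligible event, some active index uses this component. Let $l$ be the first such
index, and condition on all the mixture indicators and all variables except $y_l$.

Both $D$ and $W$ are polynomials in $\Xi_l(y_l)$, with coefficients that do not
depend on $y_l$. By Lemma \ref{lem1}(i) and a union bound over $l$, outside a
negligible event these coefficients are bounded by $n^{0.03}\nm D$ and
$n^{0.03}\nm W$, respectively. Then the derivatives of $F/a_l$ in $y_l$ differ from
those of $\xi_l$ by $O(n^{-0.2})$. So they are bounded, and the first is bounded away
from zero. The derivatives of $W\chi(F/r)$ are $O(n^{0.03}\nm W)$. Integrating by
parts $j$ times in $y_l$ bounds the conditional expectation by
$O(n^{0.03}\nm W|ta_l|^{-j})$. Since $|ta_l|\gtrsim n^{0.42}$ and $\tau\le n$, the
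lemma follows.
\end{proof}

\section{Polynomial bounds for the statistics}\label{appB}

Let $H=\nabla^2\ell(0)-\Es\nabla^2\ell(0)$ and
$\Gamma(u)=H[u,u]/2+\cA[u,u,u]/6$. Put $\cK=-\cA-\cB$, so that $\cK[v,v,u]$ is the
derivative of $v^\top Kv$ at $0$ in the direction $u$. Define the cubic polynomials
\begin{align*}
R_1&=2\Gamma(Z)-2\Gamma(Y),& R_2&=2V^\top\nabla\Gamma(Z)+\cK[V,V,Z],\\
R_3&=2V^\top\nabla\Gamma(Y)-\cK[V,V,Y],&
R_4&=V^\top\{\nabla\Gamma(Z)+\nabla\Gamma(Y)\}.
\end{align*}

\begin{lemma}\label{lem3}
{\rm(i)} We have $|d_{ik}|\lesssim\rho r^{1/2}$. For every array,
$\nm{R_i}\lesssim\rho r^{1/2}$, and the second and third partial derivatives of
$R_i$ in the coordinates of a single $X_l$ have norms $O(h^{3/2}r^{1/4})$ and
$O(h^2)$, respectively.

{\rm(ii)} For the original array there are polynomials $R_i^\pm$ with
$\nm{R_i^\pm}\lesssim\Delta$ such that, with probability $1-O(\rho^4)$,
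\[
Q+R_i+R_i^-\le S_i\le Q+R_i+R_i^+.
\]
\end{lemma}

\begin{proof}
(i) Write $|u|_l=\|J_lu\|$ and $\omega_l=h^{1/2}+|\delta|_l$. From (\ref{J}) and
$\lambda\lesssim r^{1/2}$,
\begin{equation}\label{omega}
\max_l\omega_l^2\lesssim hr^{1/2},\quad \sum_l\omega_l^2\lesssim p,\quad
\sum_l\omega_l^4\lesssim\Delta,\quad \sum_l|\delta|_l\omega_l^2\lesssim\rho r^{1/2}.
\end{equation}
Each of the five scalars in Section \ref{background} is a sum over $l$ of terms
$O(|\delta|_l\omega_l^2)$. This bounds the $d_{ik}$.

Let $U\in\{Z,Y,V\}$. A coordinate of $J_lU$ is a sum of boundedly many terms $u_l$
of two kinds. A constant term has $|u_l|\le|\delta|_l$. A linear term is
$u_l=\sum_j\Theta_{lj}\varepsilon_j$, where $\varepsilon_j$ is a fixed coordinate of
$X_j$ and $\Theta_{lj}$ is a fixed entry of $J_lPJ_j^\top$ or $J_lNJ_j^\top$. By
(\ref{J}), $\|\Theta\|\lesssim1$, and the entries and the squared row and column
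lengths of $\Theta$ are $O(h)$. In particular, $\nm{u_l}\lesssim\omega_l$. Each
$R_i$ is a bounded linear combination of sums
\[
\sum_lc_lu_lu_l'u_l''\qquad\text{and}\qquad\sum_lu_lu_l'\varepsilon_l'',
\]
with bounded constants $c_l$.

Suppose that one of the factors $u_l,u_l',u_l''$ is constant. By Lemma \ref{lem1},
the first sum has norm $\lesssim\sum|\delta|_l\omega_l^2$ and the second has norm
$\lesssim(\sum\omega_l^4)^{1/2}+h\sum|\delta|_l$. Both are $O(\rho r^{1/2})$.

Otherwise the sum equals $\sum T_{jks}\varepsilon_j\varepsilon_k'\varepsilon_s''$,
with $T_{jks}=\sum_lc_l\Theta_{lj}\Theta_{lk}'\Theta_{ls}''$ or
$T_{jks}=\Theta_{sj}\Theta_{sk}'$. Centre the products that have repeated indices.
This bounds the norm by a constant times the sum of $(\sum T_{jks}^2)^{1/2}$,
$\sum|T_{jjj}|$, and the lengths of the three vectors obtained by equating two
indices of $T$ and summing over them with bounded weights. In the first case, with
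$\|\cdot\|_F$ the Frobenius norm,
\[
\sum T_{jks}^2=\sum_{l,k}c_lc_k(\Theta\Theta^\top)_{lk}
(\Theta'\Theta'^\top)_{lk}(\Theta''\Theta''^\top)_{lk}
\lesssim h\|\Theta\|_F\|\Theta'\|_F\lesssim\Delta.
\]
In the second case $\sum T_{jks}^2\lesssim nh^2$ directly. In both cases
$T_{jjj}=O(h^2)$, and each of the three vectors is the image, under a matrix of
bounded norm, of a vector with entries $O(h)$. The norm is thus
$O(\Delta^{1/2}+\Delta)=O(\rho r^{1/2})$.

Two derivatives in $X_j$ produce terms $\sum_lc_l\Theta_{lj}\Theta_{lj}'u_l''$,
$\sum_l\Theta_{lj}\Theta_{lj}'\varepsilon_l''$ or $\Theta_{jj}u_j'$, each of norm
$O(h\max_l\omega_l)$. Three derivatives produce multiples of $T_{jjj}$. This
proves (i).

\medskip
(ii) Put $\bar\cA=\nabla^3\ell(0)-\cA$ and
\[
\Omega=\|HZ\|^2+\|HY\|^2+\sum_l\Lambda_l^2(|Z|_l^4+|Y|_l^4).
\]
We first show that, for $U,U',U''\in\{Z,Y,V\}$,
\begin{equation}\label{Omega}
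\nm\Omega\lesssim\Delta,\qquad \nm{\bar\cA[U,U',U'']}\lesssim\Delta.
\end{equation}
The vector $HU$ is a bounded sum of vectors $\sum_lm_l\varepsilon_l'u_l$, where
$m_l^\top$ is a row of $J_l$, and $\Es_l(\varepsilon_l'u_l)$ is a constant of order
$h$. Lemma \ref{lem1}, applied to each coordinate, and (\ref{J}) give
$\nm{\|HU\|^2}\lesssim h\sum\omega_l^2+nh^2$. The rest of $\Omega$ has norm
$\lesssim\sum\omega_l^4$. Likewise, $\bar\cA[U,U',U'']$ is a bounded sum of terms
$\sum_l\varepsilon_lu_lu_l'u_l''$, and
$\nm{\Es_l(\varepsilon_lu_lu_l'u_l'')}\lesssim h\omega_l^2$. Its norm is therefore
$\lesssim(\sum\omega_l^6)^{1/2}+h\sum\omega_l^2$. Now (\ref{omega}) gives
(\ref{Omega}).

For any fixed $c_4>0$, the following hold with probability $1-O(\rho^4)$:
\[
\|H\|\le\tfrac14,\quad \Bigl\|\sum_l\Lambda_lJ_l^\top J_l\Bigr\|\lesssim1,\quad
\max_l(|Z|_l+|Y|_l)\le\tfrac12c_0,\quad h\Omega\le c_4.
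\]
The third follows from (\ref{omega}), Lemma \ref{lem1}(i) and $h\le n^{-1/3}$. The
fourth follows from Markov's inequality, since $h\Delta\le\rho^4$. For the first two
we use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). It states that a
sum of independent centred symmetric $k\times k$ matrices, of norms at most $b$ and
with total variance of norm at most $v$, has norm exceeding $s$ with probability at
most $2k\exp\{-s^2/(2v+2bs/3)\}$. Truncate at $\Lambda_l\le n^{1/10}$, which changes
probabilities and means by $O(n^{-2})$, and apply it with $b\lesssim hn^{1/10}$ and
$v\lesssim h$.

We work on this event. If $c_0$ is small, both $-\nabla^2\ell(u)$ and the
information $K(u)$ are within $1/2$ of the identity on the convex set $\cU$. Define
$e(u)=\nabla\ell(u)-Z+u$, which is $1/2$-Lipschitz on $\cU$. Let $(u,U)$ stand for
either $(\widehat u,Z)$ or $(\widetilde u,Y)$, and put $w=u-U$. Taylor's formula and
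(\ref{J}) give
\[
\|e(U)\|^2\lesssim\|HU\|^2+\sum_l\Lambda_l^2|U|_l^4\le\Omega.
\]
The point $Y$ satisfies $\Ho$, and $V^\top(\widetilde u-Y)=0$. So in both cases
\begin{equation}\label{conc}
0\le\ell(u)-\ell(U)\le e(U)^\top w-\|w\|^2/4\lesssim\Omega.
\end{equation}
Hence $\|w\|^2+\|e(u)\|^2\lesssim\Omega$ and $\max_l|w|_l^2\lesssim h\Omega$. For
$c_4$ small, both estimators are interior to $\cU$. By strict concavity they are the
unique roots there of the likelihood equations. These equations give
\[
\widehat V:=P\widehat u+\delta=V+Pe(\widehat u),\qquad
\widetilde V:=\nabla\ell(\widetilde u)=V+Pe(\widetilde u).
\]

Since $V=Z-Y$, the Cauchy--Schwarz inequality yields
\[
|V^\top\{e(u)-e(U)\}|\lesssim\|HV\|\|w\|
+\sum_l\Lambda_l|V|_l|w|_l(|U|_l+|w|_l)\lesssim\Omega.
\]
Expanding $e(U)$, with remainder $O(\sum\Lambda_l|V|_l|U|_l^3)$, we get
\begin{equation}\label{Ve}
V^\top e(u)=V^\top\nabla\Gamma(U)+\tfrac12\bar\cA[U,U,V]+O(\Omega).
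\end{equation}
For $E=K(u)-K(0)$, condition (C2) similarly gives
\begin{equation}\label{EV}
\begin{gathered}
\|EV\|^2\lesssim\sum_l|u|_l^2|V|_l^2\lesssim\Omega,\\
|V^\top EV-\cK[V,V,U]|\lesssim\sum_l|V|_l^2(|U|_l^2+|w|_l)\lesssim\Omega.
\end{gathered}
\end{equation}
By (\ref{conc}) and Taylor's formula,
\[
S_1=Q+R_1+\tfrac13(\bar\cA[Z,Z,Z]-\bar\cA[Y,Y,Y])+O(\Omega).
\]
The other statistics are $S_4=\widetilde V^\top\widehat V$ and, with $E$ evaluated at
the relevant estimator,
\begin{align*}
S_2&=\min_{Pv=\widehat V}v^\top K(\widehat u)v
=\|\widehat V\|^2+\widehat V^\top E\widehat V+O(\|E\widehat V\|^2),\\
S_3&=\widetilde V^\top K(\widetilde u)^{-1}\widetilde V
=\|\widetilde V\|^2-\widetilde V^\top E\widetilde V+O(\|E\widetilde V\|^2).
\end{align*}
By (\ref{Ve}) and (\ref{EV}), each $S_i-Q-R_i$ is a fixed linear combination of terms
$\bar\cA[U,U',U'']$, plus $O(\Omega)$. Take $R_i^\pm$ to be that combination plus or
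minus $C\Omega$, and apply (\ref{Omega}).
\end{proof}

\section{Proofs of Theorem \ref{thm1} and Corollary \ref{cor1}}\label{appC}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemma \ref{lem3}, it suffices to prove the expansion for $F=Q+R_i+R_i^\pm$.

\medskip\noindent{\it Step 1: smoothing.} Let $\psi_0(s)$ be the integral up to $s$
of a real Schwartz function with integral one and Fourier transform supported in
$[-1,1]$. Then $|\psi_0(s)-1(s>0)|\le\psi_1(s)$, where
\[
\psi_1(s)=C\biggl\{\frac{\sin^2(s/2)}{s^2}+\frac{\cos^2(s/2)}{(s+\pi)^2}\biggr\}.
\]
The function $\psi_1$ is integrable, and its Fourier transform is also supported in
$[-1,1]$. Choose $\chi$ as in Lemma \ref{lem2}, with $0\le\chi\le1$ and $\chi=1$ on
$[1/(2M),2M]$. Put $T=c/(\cE r^{1/2})$ and
\[
\psi(s)=\chi(s/r)\psi_0\{T(s-x)\}+\{1-\chi(s/r)\}1(s>x).
\]
This function is smooth, and $|\psi(s)-1(s>x)|\le\chi(s/r)\psi_1\{T(s-x)\}$. By
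Fourier inversion and Lemma \ref{lem2}, the right side has expectation $O(\cE)$ at
$s=F$. By (\ref{gbound}), its integral against $|\dd\Psi_i|$ is also $O(\cE)$. It is
therefore enough to prove
\begin{equation}\label{goal}
\Es\psi(F)=\int\psi\,\dd\Psi_i+O(\rho^2).
\end{equation}

For every array, fixed $j\ge1$ and $\nm R\lesssim\rho r^{1/2}$, we have
\begin{equation}\label{key}
|\Es\{W\psi^{(j)}(Q+R)\}|\lesssim\nm Wr^{-j/2}.
\end{equation}
Indeed, the terms of $\psi^{(j)}$ in which $\psi_0$ is not differentiated are
$O(r^{-j})$. By Fourier inversion and Lemma \ref{lem2}, a term with $k\ge1$
derivatives on $\psi_0$ contributes at most a constant times
\[
\nm Wr^{k-j}\int|t|^{k-1}(1+|t|r^{1/2})^{-k-1}\dd t\lesssim\nm Wr^{k/2-j}.
\]
Taylor's formula with integral remainder, (\ref{key}) and Lemma \ref{lem3} now give
\begin{equation}\label{taylor}
\Es\psi(F)=\Es\psi(Q)+\Es\{R_i\psi'(Q)\}+O(\rho^2).
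\end{equation}

\medskip\noindent{\it Step 2: Gaussian replacement.} Let
$\sigma_l=\|b_l\|r^{-1/4}$. Then $\sum\sigma_l^2=r^{1/2}$,
$\sum\sigma_l^3\lesssim\rho$ and $\sum\sigma_l^4\lesssim h$. With
$\partial_l=\partial/\partial\xi_l$, (\ref{V}) gives
$\nm{\partial_lQ}\lesssim\sigma_lr^{1/2}$ and
$|\partial_l\partial_kQ|\le2\sigma_l\sigma_kr^{1/2}$. By the chain rule and
(\ref{key}), for fixed $j+k\ge1$,
\begin{equation}\label{chain}
|\Es\{W\partial_{l_1}\cdots\partial_{l_k}\psi^{(j)}(Q)\}|
\lesssim\nm Wr^{-j/2}\sigma_{l_1}\cdots\sigma_{l_k}.
\end{equation}
This remains true when one $X_l$ is multiplied by $s\in[0,1]$, because $Q$ then
changes by a polynomial of norm $O(\rho r^{1/2})$.

Replace the $X_l$ by Gaussian vectors one at a time, expanding about $X_l=0$ with
integral remainder. The terms of order at most two cancel. For $\psi(Q)$, the
third-order term is $\Es(\xi_l^3)\Es\{\partial_l^3\psi(Q)|_{\xi_l=0}\}/6$ and the
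remainder is $O(\sigma_l^4)$. In the third-order term, restoring $\xi_l$ costs
$O(\sigma_l^4)$, and a second round of replacements makes the whole array Gaussian
at a cost $O(\sigma_l^3\sum_k\sigma_k^3)$. With $\Es^*$ denoting expectation for the
fully Gaussian array, it follows that
\begin{equation}\label{lind1}
\Es\psi(Q)=\Es^*\psi(Q)+\frac16\sum_l\Es(\xi_l^3)\Es^*\partial_l^3\psi(Q)+O(\rho^2).
\end{equation}

For $R_i\psi'(Q)$, expand to order two. In the remainder, zero, one, two or three
derivatives fall on $R_i$. By (\ref{chain}) and Lemmas \ref{lem1}(iii) and
\ref{lem3}(i), the four contributions, summed over $l$, are bounded by constants
times
\[
\rho\sum_l\sigma_l^3,\qquad \rho\Bigl(\sum_l\sigma_l^4\Bigr)^{1/2},\qquad
h^{3/2}r^{-1/4}\sum_l\sigma_l\le hp^{1/2},\qquad nh^2r^{-1/2}.
\]
Each is $O(\rho^2)$. Hence
\begin{equation}\label{lind2}
\Es\{R_i\psi'(Q)\}=\Es^*\{R_i\psi'(Q)\}+O(\rho^2).
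\end{equation}

\medskip\noindent{\it Step 3: the Gaussian integrals.} The linear relation (\ref{V})
persists under $\Es^*$. Moreover, $Z$ is standard normal and
$\Es^*(H[u,v]\mid Z)=\cB[u,v,Z]$. After this substitution for $H$, and since
$Z=Y+V$,
\[
R_1=2\cB[Y,V,Z]+\cB[V,V,Z]+\cA[Y,Y,V]+\cA[Y,V,V]+\tfrac13\cA[V,V,V].
\]
The Bartlett identity
$\kappa_{j,k,s}=-\kappa_{jks}-\kappa_{jk,s}-\kappa_{js,k}-\kappa_{ks,j}$ also gives
\begin{equation}\label{Rdiff}
(R_2,R_3,R_4)-(R_1,R_1,R_1)=(-\tfrac13\cA,\ \tfrac13\cC,\ \tfrac16\cA)[V,V,V].
\end{equation}

Let $\Es^z$ denote expectation for independent $V\sim N(z\delta,zP)$ and
$Y\sim N(-\delta,N)$. If $W$ is a polynomial in $(V,Y)$ and
$\Es^zW=\sum_kc_kz^k$, then for bounded measurable $\varphi$,
\[
\Es^*\{W\varphi(Q)\}=\sum_kc_k\int\varphi\,\dd G_{r+2k,\lambda}.
\]
For $\varphi(s)=e^{-ts}$ this follows by completing the square, with $z=1/(1+2t)$.
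Uniqueness of Laplace transforms gives the general case. The Gaussian moment formulae
and the Bartlett identity yield
\[
\Es^zR_1=z\nu-z(z-1)\cC_1+z(1-z+z^2/3)\cA_3-\tfrac13z(z-1)(z-2)(\cA_3+\cC_3).
\]

The tensor $\sum_l\Es(\xi_l^3)b_l^{\otimes3}$ is the restriction of $\cC$ to the
range of $P$. By Gaussian integration by parts, the third-order term in
(\ref{lind1}) corresponds, with $\varphi=\psi$, to the polynomial
$\{(z-1)^3\cC_3+3(z-1)^2\cC_1\}/6$. By (\ref{recur}), a factor $z-1$ against $\psi$
is equivalent to a factor $2z$ against $\psi'$. So, against $\psi'$, the total
correction for $i=1$ is
\[
\Es^zR_1+\tfrac13z(z-1)^2\cC_3+z(z-1)\cC_1
=z\{\nu+\tfrac13(\cA_3-\cC_3)\}+\tfrac13z^2\cC_3.
\]
Also, $\Es^z\cA[V,V,V]=3z^2\cA_1+z^3\cA_3$, and likewise for $\cC$. By
(\ref{Rdiff}), the total correction is $\sum_kd_{ik}z^k$ for every $i$. Combining
(\ref{taylor}), (\ref{lind1}) and (\ref{lind2}), we obtain
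\[
\Es\psi(F)=\int\psi\,\dd G_{r,\lambda}
+\sum_{k=1}^3d_{ik}\int\psi'(s)g_{r+2k,\lambda}(s)\,\dd s+O(\rho^2).
\]
Integration by parts gives (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
The null point $u_0$ satisfies $\|u_0\|^2\lesssim r^{1/2}$, so
$\max_l|u_0|_l\lesssim\rho$. Along the segment $su_0$, $0\le s\le1$, the first two
derivatives of $K$ in $s$ have operator norms $O(\rho)$ and $O(\rho^2)$. The same
holds for $P$ and $N$, which are obtained from $K$ by inversion. It also holds for
the matrix $PK$, which maps $\delta$ to its value at $su_0$. Hence the first two
derivatives of $\lambda$ are $O(\rho r^{1/2})$ and $O(\rho^2r^{1/2})$.
Differentiating the sums over $l$ that define the $d_{ik}$, and bounding them as in
Lemma \ref{lem3}(i), shows that the $d_{ik}$ change by $O(\rho^2r^{1/2})$ along the
segment.

In the original coordinates, $\lambda$ is the minimum of $v^\top Kv$ subject to
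$v_2=\epsilon$, and it is attained at $v=\delta$. Its derivative in any direction is
therefore $\delta^\top K'\delta$, where $K'$ is the derivative of $K$ in that
direction. Since $\dd w_l/\dd\eta_l=e_l+2g_l$, the true value of $\lambda$ exceeds
its null value by the sum displayed in the corollary, up to $O(\rho^2r^{1/2})$.
Taylor's formula in $\lambda$, with (\ref{recur}) and (\ref{gbound}), shows that the
two versions of $\Psi_i(x)$ differ by $O(\rho^2)$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bentkus, V., G\"otze, F., van Zwet, W.R. (1997). An Edgeworth expansion for
symmetric statistics. {\it Annals of Statistics} 25, 851--896.
\item Bickel, P.J., G\"otze, F., van Zwet, W.R. (1986). The Edgeworth expansion for
$U$-statistics of degree two. {\it Annals of Statistics} 14, 1463--1484.
\item Chandra, T.K., Ghosh, J.K. (1980). Valid asymptotic expansions for the
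likelihood ratio and other statistics under contiguous alternatives.
{\it Sankhy\=a A} 42, 170--184.
\item Chardon, H., Pathak, R., Zhivotovskiy, N. (2026). Beyond modern asymptotics
for log-likelihood ratios in logistic regression. arXiv:2608.02507.
\item Cordeiro, G.M., Botter, D.A., Ferrari, S.L.P. (1994). Nonnull asymptotic
distributions of three classic criteria in generalised linear models.
{\it Biometrika} 81, 709--720.
\item Harris, P., Peers, H.W. (1980). The local power of the efficient scores test
statistic. {\it Biometrika} 67, 525--529.
\item Hayakawa, T. (1975). The likelihood ratio criterion for a composite hypothesis
under a local alternative. {\it Biometrika} 62, 451--460.
\item He, Y., Meng, B., Zeng, Z., Xu, G. (2021). On the phase transition of Wilks'
phenomenon. {\it Biometrika} 108, 741--748.
\item J{\o}rgensen, B. (1997). {\it The Theory of Dispersion Models}. Chapman and
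Hall, London.
\item Kakizawa, Y. (2013). Third-order local power properties of tests for a
composite hypothesis. {\it Journal of Multivariate Analysis} 114, 303--317.
\item Lemonte, A.J., Ferrari, S.L.P. (2011). Local power of the LR, Wald, score and
gradient tests in dispersion models. arXiv preprint, February 2011.
\item Lemonte, A.J., Ferrari, S.L.P. (2012). The local power of the gradient test.
{\it Annals of the Institute of Statistical Mathematics} 64, 373--381.
\item Mossel, E., O'Donnell, R., Oleszkiewicz, K. (2010). Noise stability of
functions with low influences: invariance and optimality.
{\it Annals of Mathematics} 171, 295--341.
\item Naumov, A., Samsonov, S., Spokoiny, V., Ulyanov, V. (2026).
Effective-dimension bounds in the central limit theorem for Euclidean balls.
arXiv:2610.12722.
\item Nelder, J.A., Wedderburn, R.W.M. (1972). Generalized linear models.
{\it Journal of the Royal Statistical Society A} 135, 370--384.
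\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential
families when the number of parameters tends to infinity.
{\it Annals of Statistics} 16, 356--366.
\item Sur, P., Chen, Y., Cand\`es, E.J. (2019). The likelihood ratio test in
high-dimensional logistic regression is asymptotically a rescaled chi-square.
{\it Probability Theory and Related Fields} 175, 487--558.
\item Tang, Y., Reid, N. (2020). Modified likelihood root in high dimensions.
{\it Journal of the Royal Statistical Society B} 82, 1349--1369.
\item Terrell, G.R. (2002). The gradient statistic.
{\it Computing Science and Statistics} 34, 206--215.
\item Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices.
{\it Foundations of Computational Mathematics} 12, 389--434.
\item Vaaler, J.D. (1985). Some extremal functions in Fourier analysis.
{\it Bulletin of the American Mathematical Society} 12, 183--216.
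\end{list}}

\end{document}
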